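\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mK}{\mathcal{K}^s_S}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bff}{\boldsymbol{f}}
\newcommand{\dM}{d_{\mM}}
\newcommand{\rhoL}{\rho^L_{T,\mM}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\err}{\widehat\phi(\cdot)\cdot-\phi(\cdot)\cdot}

\title{Sharp Rates for Learning Interaction Kernels\\ on Riemannian Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

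\begin{document}
\maketitle

\begin{abstract}
We study the recovery of an interaction kernel of smoothness $s\ge1$ from $M$ trajectories of $N$ agents on a $d$-dimensional Riemannian manifold. Maggioni, Miller, Qiu and Zhong obtained the rate $(\log M/M)^{s/(2s+1)}$ under a coercivity condition. For a broad class of initial distributions and $M\gtrsim\log N$, with no coercivity assumption, we obtain the rate
\[
(MN)^{-s}+(MN^2)^{-\min(s,s_d)},\qquad s_d=\tfrac12+\tfrac{s+1}{d},
\]
with a factor $\sqrt{\log(MN^2)}$ in the second term when $s=s_d$. The constant is independent of $M$, $N$ and the number of observation times. For fixed $N$ this is the minimax rate, even if entire trajectories are observed. For one observation time it is the minimax rate jointly in $M$ and $N$. Under the original hypotheses alone we obtain the rate $M^{-1/2}$, and no larger exponent is valid in all dimensions.
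\end{abstract}

{\small\noindent\textbf{\textit{Keywords:}} Interacting Agent Systems $|$ Riemannian Geometry $|$ Minimax Rates $|$ Multilevel Methods}

\section{Introduction}
In many models of collective motion, a single function of one variable determines the evolution of a high-dimensional system. We ask how accurately this function can be recovered from observed motion.

Let $(\mM,g)$ be a smooth, connected, complete Riemannian manifold of dimension $d$. Following Maggioni, Miller, Qiu and Zhong \cite{MMQZ}, we consider $N\ge2$ agents governed by
\begin{equation}\label{eq:model}
\dot x_i=\frac1N\sum_{j=1}^N\phi(\dM(x_i,x_j))\,w(x_i,x_j),\qquad w(x,y)=\exp_x^{-1}y .
\end{equation}
The \emph{interaction kernel} $\phi$ is supported in $[0,R]$, where $R$ is less than the injectivity radius. The data are the positions and velocities along $M$ independent trajectories, at $L$ times in $[0,T]$. The main theorem of \cite{MMQZ}, Theorem 4.2 there, assumes a geometric coercivity condition with constant $c_\star$ and proves that a least squares estimator satisfies
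\begin{equation}\label{eq:old}
\E\|\err\|_{L^2(\rhoL)}\le \frac{C}{c_\star}\Big(\frac{\log M}{M}\Big)^{\frac{s}{2s+1}} .
\end{equation}
Here $s$ is the smoothness of $\phi$ and $\rhoL$ is the law of the observed pairwise distances.

The exponent in \eqref{eq:old} is that of regression with noise, although the data contain none. The bound also gains nothing from the number of agents. To state the rate that we prove, put $s_d=\frac12+\frac{s+1}d$ and
\begin{equation}\label{eq:rate}
\varepsilon_{M,N}=(MN)^{-s}+\delta(MN^2),\qquad
\delta(U)=\begin{cases}U^{-s},&s<s_d,\\ U^{-s}\sqrt{\log U},&s=s_d,\\ U^{-s_d},&s>s_d.\end{cases}
\end{equation}
We replace coercivity by a condition on the initial distribution alone (Assumption \ref{ass}). For $M\ge C_0\log N$ we construct an estimator with
\[
\E\|\err\|^2_{L^2(\rhoL)}\le C\varepsilon_{M,N}^2,
\]
where $C$ does not depend on $M$, $N$ or $L$ (Theorem \ref{thm:main}). For a Lipschitz kernel on a surface, the rate improves from $(\log M/M)^{1/3}$ to $1/(MN)$.

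The first term in \eqref{eq:rate} counts equations: the initial velocities supply $dMN$ of them. The second reflects the gaps between the roughly $MN^2$ observed distances, which are widest near zero. Theorem \ref{thm:lower} gives the corresponding lower bounds. We also improve \eqref{eq:old} to $M^{-1/2}$ without adding any hypothesis (Theorem \ref{thm:half}), and we bound the error of predicted trajectories (Corollary \ref{cor:traj}). Our estimators differ from the least squares estimator of \cite{MMQZ}.

\subsection{Connections and Related Work}
The Euclidean form of \eqref{eq:old} is due to \cite{LZTM,LMT}. The sharpest rate we know of for this problem is that of Wang, Seroussi and Lu \cite{WSL}. They remove the logarithm and prove that $M^{-s/(2s+1)}$ is minimax in a Euclidean model with one observation time, fixed $N$ and noisy velocities. They leave the dependence on $N$ open. We determine it for exact velocities, and for noisy velocities and fixed $N$ our bound recovers their exponent. Ill-posed versions of the problem are treated in \cite{ZWL}, and diffusive systems with $N\to\infty$ in \cite{BPZ}.

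Coercivity is studied for stochastic systems in \cite{LLMTZ,LL}. On manifolds, Tang, Tuerkoen and Zhou \cite{TTZ} prove it for i.i.d.\ positions and related distributions, and show that the mean-field problem is ill-posed in general. The identity \eqref{eq:Q} below comes from \cite[Proposition 4.1]{TTZ} and \cite[Lemma 2.8]{WSL}.

It is known that exact point evaluations of a function allow faster rates than noisy ones; see \cite{KK}. Our iteration on residuals, with growing spaces and fresh samples, is adapted from Krieg \cite{K}, who refined a method of Wasilkowski and Wo\'zniakowski \cite{WW}. Those works sample point values from a known distribution. Here each observation is a sum of $N-1$ unknown values, the observations within a configuration are dependent, and the normal operator is unknown and may have condition number of order $N$. The main new estimate, Theorem \ref{thm:var}, shows that one configuration nevertheless does the work of about $N$ independent equations. Theorem \ref{thm:half} applies the classical analysis of online gradient descent \cite{CLW}. The lower bounds use the methods of Assouad and van Trees; see \cite{Ts}.

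\section{Model Equations}
Multiplying $g$ by a constant leaves $w$ unchanged and rescales the argument of $\phi$. We therefore take $R=1$ throughout. Functions on $[0,1]$ are extended by zero.

\begin{center}\small
\begin{tabular}{c|l}
\hline
Symbol & Meaning\\ \hline\hline
$\bX_t$, $r_{ij}(t)$ & the configuration $(x_i(t))_{i\le N}$ and the distance $\dM(x_i(t),x_j(t))$\\
$v(x,y)$ & $w(x,y)/\dM(x,y)$ if $0<\dM(x,y)\le1$, and $0$ otherwise\\
$\bff_\varphi(\bX)$ & the right side of \eqref{eq:model} with kernel $\varphi$\\
$\|\cdot\|_g$ & the norm $\|(z_i)_i\|_g^2=\frac1N\sum_i|z_i|^2$ on $T_{\bX}\mM^N$\\
$\nu$, $\|\cdot\|$ & the probability measure on $[0,1]$ with $\nu([0,r])=r^d$, and the $L^2(\nu)$ norm\\ \hline
\end{tabular}
\end{center}

\subsection{Main model}
Fix $s\ge1$ and $S>0$, and let $q=\lceil s\rceil-1$. The admissible kernels form the H\"older ball
\[
\mK=\Big\{\varphi\in C^q([0,1]):\ \varphi(1)=0,\ \ \sum_{j\le q}\|\varphi^{(j)}\|_\infty+\sup_{r\ne r'}\frac{|\varphi^{(q)}(r)-\varphi^{(q)}(r')|}{|r-r'|^{s-q}}\le S\Big\}.
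\]
For $\phi\in\mK$ the right side of \eqref{eq:model} is bounded and locally Lipschitz, so solutions are unique and global. As in \cite{MMQZ}, the initial positions are i.i.d.\ with law $\mu_0$.

\begin{assumption}\label{ass}
The law $\mu_0$ has a density $p$ vanishing outside a compact set $\Omega_0$, and for some $B\ge1$:
\begin{enumerate}
\item[(i)] $p$ is bounded and of bounded variation, in the sense that it is the $L^1$ limit of smooth functions $p_\iota$ with $\|p_\iota\|_\infty+\|\nabla p_\iota\|_{L^1}\le B$;
\item[(ii)] $p\ge1/B$ on a connected open set $O\subset\Omega_0$ of diameter greater than $1$.
\end{enumerate}
\end{assumption}

This assumption is in force everywhere except in Theorem \ref{thm:half}. All \emph{constants}, including $c$, $C$ and those implicit in $\asymp$, are positive and depend only on $\mM,s,S,T,\Omega_0,O,B$. The estimator does not know $p$.

\section{Learning Framework}
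We observe $\bX^m_{t_l}$ and $\dot\bX^m_{t_l}$ for $m\le M$ and $0=t_1<\dots<t_L\le T$. To cover measurement errors as well, write the recorded initial velocities as $Y_i^m=\dot x_i^m(0)+\xi_i^m$. Different experiments $m$ are independent. Given $\bX_0^m$, the tangent vectors $\xi_i^m$ are independent and centered, with covariance at most $\sigma^2I$ for a known $\sigma$. Unless stated otherwise $\sigma=0$, which is the setting of \cite{MMQZ}.

\subsection{Geometric Loss Functionals}
The loss on one trajectory and its mean are
\[
\mE^m(\varphi)=\frac1L\sum_{l=1}^L\|\dot\bX^m_{t_l}-\bff_\varphi(\bX^m_{t_l})\|_g^2,\qquad \mE_\infty(\varphi)=\E\,\mE^m(\varphi).
\]
It is convenient to estimate $h(r)=r\phi(r)$. For bounded functions $u,\psi$ on $[0,1]$, set
\begin{gather*}
b_u(x,y)=u(\dM(x,y))v(x,y),\qquad Ku(x)=\int b_u(x,y)\,\mu_0(dy),\\
F_iu=\sum_{j\ne i}b_u(x_i,x_j),\qquad Q_{\bX}(u,\psi)=\frac1{N(N-1)}\sum_{i=1}^N\langle F_iu,F_i\psi\rangle .
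\end{gather*}
Thus $N\dot x_i=F_ih$. We write $F_i^m$ when $\bX=\bX_0^m$. Let $Q=\E Q_{\bX_0}$ and $Q(u)=Q(u,u)$. Expanding the square and using independence gives
\begin{equation}\label{eq:Q}
Q(u)=\iint|b_u|^2\,d\mu_0\,d\mu_0+(N-2)\|Ku\|^2_{L^2(\mu_0)} .
\end{equation}

\subsection{Performance Measures}
We use the error measures of \cite{MMQZ}. Let $\rho_t$ be the law of $r_{12}(t)$ and let $\rhoL=\frac1L\sum_l\rho_{t_l}$. The estimation error is $\|\err\|_{L^2(\rhoL)}$, where $\varphi(\cdot)\cdot$ denotes $r\mapsto r\varphi(r)$. The trajectory error is given by
\[
d_{\rm trj}(\bX,\widehat\bX)^2=\sup_{t\le T}\frac1N\sum_i\dM(x_i(t),\widehat x_i(t))^2 .
\]

\subsection{Algorithm}\label{sec:alg}
The algorithm has three tuning constants, a number $\Lambda\ge1$ and integers $A,\tau\ge1$, which are fixed in Appendix \ref{app:rate}.

\paragraph{Preconditioner.} Divide $[0,1]$ into intervals $J_1,\dots,J_N$ of $\nu$-measure $1/N$. Let $W$ be the space of functions constant on each, and let $\Pi$ be the $L^2(\nu)$ projection onto $W$. Put $P=N\lfloor M/4\rfloor$. Let $y_1,\dots,y_P$ and $z_1,\dots,z_P$ be the initial positions in two disjoint groups of $\lfloor M/4\rfloor$ trajectories. Define an inner product $\widehat Q$ by
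\[
\widehat Q(u)=\|u\|^2+\frac NP\sum_{i=1}^P\Big|\frac1P\sum_{j=1}^Pb_{\Pi u}(y_i,z_j)\Big|^2 .
\]

\paragraph{Hypothesis spaces.} Let $k_*$ be the largest integer with $\tau A2^{k_*}\le M/8$. For $0\le k\le k_*$ set
\[
n_*=\min\big\{2^{k_*}N,\ (M/\sigma^2)^{\frac1{2s+1}}\big\},\qquad n_k=\lceil2^{k-k_*}n_*\rceil,\qquad U_k=2^kN^2,\qquad m_k=A2^k .
\]
When $\sigma=0$ this means $n_k=2^kN$. The knots of level $k$ are the endpoints of $J_1,\dots,J_N$, the knots of all earlier levels, and the points
\begin{equation}\label{eq:knots}
\big(\lfloor U_k(j/n_k)^d\rfloor/U_k\big)^{1/d},\qquad 0\le j\le n_k .
\end{equation}
These points form a uniform grid, rounded so that each cell has $\nu$-measure at least $1/U_k$. Let $V_k$ consist of the piecewise polynomials of degree at most $q+1$ with these knots, with no continuity imposed. For $k<0$ let $V_k=V_0$ and $m_k=m_0$.

\paragraph{Iteration.} Start from $u=0$ and let $k_0=\lceil\log_2N\rceil$. For $k=-k_0,\dots,k_*$, perform the following step $\tau$ times. Take a set $\mathcal B$ of $m_k$ unused trajectories, find $z\in V_k$ such that
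\begin{equation}\label{eq:step}
\widehat Q(z,\psi)=\frac1{m_kN(N-1)}\sum_{m\in\mathcal B}\sum_{i=1}^N\langle NY_i^m-F_i^mu,\,F_i^m\psi\rangle\qquad\text{for all }\psi\in V_k,
\end{equation}
and replace $u$ by $u+z/\Lambda$.

\paragraph{Output.} Let $\widehat\phi$ minimize $\|\varphi(\cdot)\cdot-u\|$ over $\varphi\in\mK$. This is a projection onto a compact convex subset of $L^2(\nu)$.

\section{Learning Theory}
This section states the results. The proofs are in the Appendix.

\subsection{Learnability: geometric coercivity condition}
The coercivity condition of \cite{MMQZ} holds on a set of functions, with constant $c_\star>0$, if every $\varphi$ in the set satisfies
\begin{equation}\label{eq:coer}
c_\star\|\varphi(\cdot)\cdot\|^2_{L^2(\rhoL)}\le\frac1L\sum_{l=1}^L\E\|\bff_\varphi(\bX_{t_l})\|_g^2 .
\end{equation}
In our setting it follows from a comparison of measures that is uniform in $N$.

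\begin{prop}\label{prop:coer}
Let $\phi\in\mK$. On $[0,1]$ we have $\rho_0\ge c\nu$ and $\rho_t\le C\nu$ for all $t\le T$. Moreover, \eqref{eq:coer} holds for all bounded $\varphi$ with $c_\star=c/(LN)$.
\end{prop}

\subsection{Concentration}
For a finite-dimensional space $V$ of bounded functions in $L^2(\nu)$ and a linear functional $\lambda$, write $|\lambda|_*=\sup\{\lambda(\psi):\psi\in V,\ Q(\psi)\le1\}$.

\begin{theorem}\label{thm:var}
Suppose that $\dim V=n$ and $\|\psi\|_\infty^2\le\kappa\|\psi\|^2$ for all $\psi\in V$. Then for every bounded $u$, not necessarily in $V$,
\[
\E\,\big|Q_{\bX_0}(u,\cdot)-Q(u,\cdot)\big|_*^2\le C\Big(1+\frac nN+\frac\kappa{N^2}\Big)Q(u).
\]
\end{theorem}

After averaging over $m$ configurations, the relative error is small for $n$ up to order $mN$ and $\kappa$ up to order $mN^2$. These are the two sample sizes in \eqref{eq:rate}.

\subsection{Convergence Rate}
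\begin{theorem}[Main theorem]\label{thm:main}
Let $s\ge1$ and let Assumption \ref{ass} hold. There are constants $\Lambda,A,\tau,C_0,C$ such that, for all $N\ge2$, $L\ge1$ and $M\ge C_0\log N$, the estimator of Section \ref{sec:alg} satisfies
\[
\sup_{\phi\in\mK}\E\|\err\|^2_{L^2(\rhoL)}\le C\varepsilon_{M,N}^2 .
\]
If $\sigma>0$, the bound is $C\big[\varepsilon_{M,N}^2+(\sigma^2/M)^{\frac{2s}{2s+1}}+\sigma^2N/M\big]$. Both bounds also hold in $L^2(\nu)$.
\end{theorem}

\begin{theorem}\label{thm:lower}
Let Assumption \ref{ass} hold, and let $\sigma=0$, $M\ge1$ and $N\ge2$. Let $\widehat\phi$ be any estimator, possibly depending on $\mu_0$, and put $\mathcal R=\sup_{\phi\in\mK}\E\|\err\|_{L^2(\rhoL)}$.
\begin{enumerate}
\item[(a)] For every $L$ we have $\mathcal R\ge c\,\delta(MN^2)$, even if $\widehat\phi$ uses the entire trajectories on $[0,T]$.
\item[(b)] For $L=1$ we have $\mathcal R\ge c\,\varepsilon_{M,N}$.
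\end{enumerate}
\end{theorem}

For fixed $N$ the minimax rate is therefore $\delta(M)$, uniformly in $L$. By (b), no bound that is uniform in $L$ can improve on Theorem \ref{thm:main} in either $M$ or $N$.

The next result drops Assumption \ref{ass}. Its hypotheses are contained in those of \cite[Theorem 4.2]{MMQZ}, together with the standing assumption on $\phi$ made in that paper.

\begin{theorem}\label{thm:half}
Let $\mu_0$ be arbitrary and let $\|\phi\|_\infty+\|\phi'\|_\infty\le S$ on $[0,1]$. Suppose that $c_1,s>0$ and linear spaces $\mL_n$ of bounded functions satisfy $\inf_{\varphi\in\mL_n}\|\varphi-\phi\|_\infty\le c_1n^{-s}$ for all $n$, and that \eqref{eq:coer} holds on $\bigcup_n\mL_n$. Then there is an estimator with
\[
\E\|\err\|^2_{L^2(\rhoL)}\le\frac{2S^2}{c_\star M}.
\]
\end{theorem}

The exponent $1/2$ exceeds $s/(2s+1)$ for every $s$. The kernels used to prove Theorem \ref{thm:lower} are smooth, and by Proposition \ref{prop:coer} they satisfy these hypotheses with piecewise polynomial spaces $\mL_n$. Since $s_d\to1/2$ as $d\to\infty$, no larger exponent holds in all dimensions.

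\subsection{Trajectory Estimation Error}
\begin{corollary}\label{cor:traj}
Let $\widehat\phi$ be as in Theorem \ref{thm:main}, with $\sigma=0$. Let $\bX$ and $\widehat\bX$ be systems of $N'\ge2$ agents driven by $\phi$ and $\widehat\phi$, started from the same draw from $\mu_0^{\otimes N'}$, independent of the data. Then $\E\,d_{\rm trj}(\bX,\widehat\bX)^2\le C\varepsilon_{M,N}^2$, with $C$ independent of $N'$.
\end{corollary}

\section{Examples}
Assumption \ref{ass} holds for the uniform distribution on any compact $\mM$, and on any Euclidean or hyperbolic ball of diameter greater than the interaction range. It covers the opinion dynamics of \cite{MMQZ} on the sphere and on the Poincar\'e disk. For $d=2$ the rates compare as follows.
\begin{center}\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c}
\hline
$s$ & \cite[Theorem 4.2]{MMQZ} & Theorem \ref{thm:main}\\ \hline\hline
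$1$ & $(\log M/M)^{1/3}$ & $(MN)^{-1}$\\
$2$ & $(\log M/M)^{2/5}$ & $(MN)^{-2}+(MN^2)^{-2}\sqrt{\log(MN^2)}$\\
$3$ & $(\log M/M)^{3/7}$ & $(MN)^{-3}+(MN^2)^{-5/2}$\\ \hline
\end{tabular}
\end{center}
For the uniform distribution on the sphere, symmetry gives $K=0$. The mean-field velocity then vanishes for every kernel and carries no information about $\phi$. The error bound still decreases with $N$, because the estimator uses the fluctuations of the finite system.

\section{Conclusion}
For exact data and fixed $N$, the minimax exponent in $M$ is $\min(s,\frac12+\frac{s+1}d)$, however densely the trajectories are sampled. For $M\ge C_0\log N$, the joint dependence on $M$ and $N$ is sharp when $L=1$, and for every $L$ when the second term of \eqref{eq:rate} dominates. We have not determined whether later observations can reduce the factor $N^{-s}$ in the first term. Nor have we determined the rate for $M<C_0\log N$, or the sharp dependence on $N$ under noise.

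\appendix
\section{Preliminaries}
\subsection{Geometry of the Flow}
Let $\Omega$ be the closed $(1+ST)$-neighborhood of $\Omega_0$. It is compact, and it contains all agents up to time $T$ because their speeds are at most $\|\phi\|_\infty\le S$. In polar coordinates $y=\exp_x(r\theta)$, with $x\in\Omega$ and $r\le1$, the volume element is $j_x(r\theta)r^{d-1}dr\,d\theta$. The function $j$ is smooth, with $j\asymp1$ and $|\partial_rj|\le C$. Hence, for $u\ge0$ on $[0,1]$,
\begin{equation}\label{eq:polar}
\int u(\dM(x,y))\,dy\le C\int u\,d\nu\qquad(x\in\Omega).
\end{equation}

Fix a smooth embedding of $\mM$ in a Euclidean space. On $\Omega$, Euclidean and Riemannian distances are comparable, and so are the lengths of tangent vectors. The map $w$ is smooth near $\{\dM\le1\}$, and $\phi\circ\dM$ is Lipschitz and vanishes outside that set. So there is a constant $\beta$ such that, for all $\phi\in\mK$,
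\begin{equation}\label{eq:lip}
|b_h(x,y)-b_h(x',y')|\le\beta(|x-x'|+|y-y'|)\qquad(x,y,x',y'\in\Omega).
\end{equation}

\begin{lemma}\label{lem:flow}
Let $\phi\in\mK$ and $t\le T$.
\begin{enumerate}
\item[(a)] For $k\le\min(3,N)$, the law of $(x_1(t),\dots,x_k(t))$ has density at most $C$ on $\Omega^k$.
\item[(b)] There is a constant $\epsilon_0$ such that $\rho_t\ge c\nu$ whenever $t\|\phi\|_\infty\le\epsilon_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Fix the initial positions of agents $k+1,\dots,N$ in $\Omega_0$. Let $\Phi_t:\mM^k\to\mM^k$ send the initial positions of the first $k$ agents to their positions at time $t$. For two solutions started in $\Omega_0^N$, put
\[
e=\sum_{i\le k}|x_i-x_i'|,\qquad \bar e=\frac1N\sum_{i\le N}|x_i-x_i'| .
\]
By \eqref{eq:lip}, $|\dot{\bar e}|\le2\beta\bar e$ and $|\dot e|\le\beta(e+3\bar e)$ almost everywhere. If the solutions initially differ only in the first $k$ agents, then $\bar e(t)\le \exp(2\beta t)e(0)/N$. Integrating the second inequality gives
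\[
\exp(-\beta t)\big(1-\exp(3\beta T)/N\big)e(0)\le e(t)\le Ce(0).
\]
Thus $\Phi_t$ is $C$-Lipschitz on $\Omega_0^k$. If $N\ge2\exp(3\beta T)$, its restriction to $\Omega_0^k$ also has a $C$-Lipschitz inverse. Then $\vol(\Omega_0^k\cap\Phi_t^{-1}E)\le C\vol(E)$ for Borel sets $E$. Since $p\le B$, averaging over the other agents proves the claim.

For the boundedly many remaining $N$, the inequality for $\bar e$ shows that the full flow on $\Omega_0^N$ has a $C$-Lipschitz inverse. So $\bX_t$ has bounded density on $\Omega^N$, and we integrate out the other agents.

(b) Choose a path in $O$ joining two points at distance greater than $1$. Choose $\epsilon_0$ so that its $2\epsilon_0$-neighborhood lies in $O$, and let $O'$ be its open $\epsilon_0$-neighborhood. On $[0,1]$, the image under $\dM$ of the volume on $O'\times O'$ has $\nu$-density
\[
r\longmapsto\frac1d\int_{O'}\int_{|\theta|=1}\mathbf 1_{O'}(\exp_xr\theta)\,j_x(r\theta)\,d\theta\,dx .
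\]
Since $O'$ is connected, it contains a pair of points at each distance $r\in[0,1]$. Since it is open, the density is positive and, by Fatou's lemma, lower semicontinuous. It is therefore at least $c$.

Take $k=2$. The maps $\Phi_{t'}$, $t'\le t$, move each agent by at most $\epsilon_0$, so they form a proper homotopy from the identity to $\Phi_t$. Thus $\Phi_t$ has degree one modulo $2$ and is onto. For Borel $E\subset O'\times O'$ we have $\Phi_t^{-1}E\subset O\times O$, and the Lipschitz bound gives
\[
\vol(E)\le C\vol(\Phi_t^{-1}E)\le CB^2\mu_0^{\otimes2}(\Phi_t^{-1}E).
\]
Average over the other agents and take images under $\dM$.
\end{proof}

\subsection{Probabilistic Tools}
We use two results of Tropp \cite{Tr}. The first is a case of his Theorem 1.1. The second is his Lemmas 3.4 and 4.3, applied to self-adjoint dilations.
\begin{enumerate}
\item[(T1)] If $G_i$ are independent positive semidefinite $n\times n$ matrices with $\|G_i\|_{\rm op}\le a$ and $\sum_i\E G_i=I$, then $\frac12I\preceq\sum_iG_i\preceq\frac32I$ with probability at least $1-2n\exp(-1/(10a))$.
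\item[(T2)] For fixed $n\times n'$ matrices $G_j$ and independent uniform signs $\epsilon_j$,
\[
\E\exp\Big\|\sum_j\epsilon_jG_j\Big\|_{\rm op}\le(n+n')\exp\Big(\frac12\sum_j\|G_j\|_{\rm op}^2\Big).
\]
\end{enumerate}

We also use Hoeffding's decomposition \cite{H}. Let $x_1,x_2,\dots$ be i.i.d., and let $H(x_1,\dots,x_k)$, $k\le3$, be square integrable with values in a Euclidean space. For $\mA\subset\{1,\dots,k\}$ put $H_\mA=\E[H\mid x_i,\ i\in\mA]$. Then
\begin{equation}\label{eq:hoeff}
\E\Big|\sum_{\substack{i_1,\dots,i_k\le N\\ \text{distinct}}}\big(H(x_{i_1},\dots,x_{i_k})-\E H\big)\Big|^2\le C\sum_{\mA\ne\emptyset}N^{2k-|\mA|}\,\E|H_\mA|^2
\end{equation}
with an absolute constant. Indeed, $H-\E H=\sum_{\mA\ne\emptyset}H^\circ_\mA$, where $H^\circ_\mA$ is obtained by centering $H_\mA$ in each of its variables. Centering does not increase the second moment. In the sum for a fixed $\mA$, each $|\mA|$-tuple of indices occurs at most $N^{k-|\mA|}$ times. Terms with different index sets are orthogonal, and there are at most $N^{|\mA|}$ such sets. This gives \eqref{eq:hoeff}.

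\section{Learning Theory: Proofs}
\subsection{Learnability}
\begin{proof}[Proof of Proposition \ref{prop:coer}]
The upper bound on $\rho_t$ follows from Lemma \ref{lem:flow}(a) and \eqref{eq:polar}. The lower bound is Lemma \ref{lem:flow}(b) with $t=0$. For $u=\varphi(\cdot)\cdot$, the term $l=1$ on the right of \eqref{eq:coer} equals $\frac{N-1}{LN^2}Q(u)$. By \eqref{eq:Q}, $Q(u)\ge c\|u\|^2\ge c'\|u\|^2_{L^2(\rhoL)}$.
\end{proof}

By \eqref{eq:polar} and the symmetry of $|b_u|$, for $x\in\Omega_0$ we have
\begin{equation}\label{eq:row}
|Ku(x)|^2\le\int|b_u(x,y)|^2\mu_0(dy)=\int|b_u(y,x)|^2\mu_0(dy)\le C\|u\|^2 .
\end{equation}

\begin{lemma}\label{lem:Q}
For bounded $u$,
\[
Q(u)\asymp\|u\|^2+N\|Ku\|_{L^2(\mu_0)}^2\asymp\|u\|^2+N\|K\Pi u\|_{L^2(\mu_0)}^2 .
\]
\end{lemma}

\begin{proof}
The first equivalence follows from \eqref{eq:Q}, \eqref{eq:row} and $\rho_0\ge c\nu$. For the second it suffices to prove $\|Ku\|^2_{L^2(\mu_0)}\le C\|u\|^2/N$ when $\Pi u=0$.

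Define $K_\iota$ as $K$, with $p_\iota$ in place of $p$. In polar coordinates,
\[
K_\iota u(x)=\int u(r)\gamma(x,r)\,\nu(dr),\qquad \gamma(x,r)=\frac1d\int_{|\theta|=1}\theta\,p_\iota(\exp_xr\theta)\,j_x(r\theta)\,d\theta .
\]
For $x\in\Omega_0$ we have $|\gamma|\le C$ and
\[
\Gamma(x):=\int_0^1|\partial_r\gamma(x,r)|\,dr\le C+C\int_{\dM(x,y)\le1}|\nabla p_\iota(y)|\,\dM(x,y)^{1-d}\,dy .
\]
Fubini's theorem and \eqref{eq:polar} give $\int\Gamma\,d\mu_0\le C$. Since $u$ has mean zero on each $J_\eta$, we may subtract a constant from $\gamma(x,\cdot)$ on each of these intervals. By the Cauchy--Schwarz inequality,
\[
|K_\iota u(x)|^2\le\frac{\|u\|^2}N\sum_{\eta=1}^N\big(\operatorname{osc}_{J_\eta}\gamma(x,\cdot)\big)^2\le\frac{C\|u\|^2}N\,\Gamma(x).
\]
Integrate against $\mu_0$, and note that $K_\iota u\to Ku$ uniformly because $u$ is bounded.
\end{proof}

\subsection{Concentration}
\begin{proof}[Proof of Theorem \ref{thm:var}]
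Let $\psi_1,\dots,\psi_n$ be a $Q$-orthonormal basis of $V$. Then $|\lambda|_*^2=\sum_\eta\lambda(\psi_\eta)^2$, so $|\cdot|_*$ is Euclidean. By Lemma \ref{lem:Q} and \eqref{eq:row}, every $\psi\in V$ with $Q(\psi)\le1$ satisfies
\begin{equation}\label{eq:unit}
\|\psi\|\le C,\qquad\sup_{\Omega_0}|K\psi|\le C,\qquad\|K\psi\|^2_{L^2(\mu_0)}\le C/N,\qquad\|\psi\|^2_\infty\le C\kappa .
\end{equation}
In particular,
\begin{equation}\label{eq:trace}
\int\sum_\eta|b_{\psi_\eta}(x,z)|^2\mu_0(dz)\le Cn\qquad(x\in\Omega_0).
\end{equation}

The functional $N(N-1)Q_{\bX}(u,\cdot)$ is the sum of $G(x_i,x_j)$ over distinct pairs and of $H(x_i,x_j,x_k)$ over distinct triples, where
\[
G(x,y)(\psi)=\langle b_u(x,y),b_\psi(x,y)\rangle,\qquad H(x,y,z)(\psi)=\langle b_u(x,y),b_\psi(x,z)\rangle .
\]
By \eqref{eq:hoeff}, the quantity to be bounded is at most
\begin{equation}\label{eq:two}
C\sum_{\mA\ne\emptyset}N^{-|\mA|}\E|G_\mA|_*^2+C\sum_{\mA\ne\emptyset}N^{2-|\mA|}\E|H_\mA|_*^2 .
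\end{equation}
If $|\mA|=1$, then $|G_\mA|_*\le C\|u\|$ by \eqref{eq:row} and Cauchy--Schwarz. Also $\E|G|_*^2\le C\kappa\|u\|^2$. So the first sum is at most $C(1+\kappa/N^2)\|u\|^2$.

The second sum has seven terms, listed below by the variables that are kept.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|c|c|c}
\mA&H_\mA(\psi)&\text{bound on }\E|H_\mA|_*^2&N^{2-|\mA|}\\ \hline
x&\langle Ku(x),K\psi(x)\rangle&C\|Ku\|^2_{L^2(\mu_0)}&N\\
y&\int\langle b_u(x,y),K\psi(x)\rangle\,\mu_0(dx)&C\|u\|^2/N&N\\
z&\int\langle Ku(x),b_\psi(x,z)\rangle\,\mu_0(dx)&C\|Ku\|^2_{L^2(\mu_0)}&N\\
x,y&\langle b_u(x,y),K\psi(x)\rangle&C\|u\|^2&1\\
y,z&\int\langle b_u(x,y),b_\psi(x,z)\rangle\,\mu_0(dx)&C\|u\|^2&1\\
x,z&\langle Ku(x),b_\psi(x,z)\rangle&Cn\|Ku\|^2_{L^2(\mu_0)}&1\\
x,y,z&\langle b_u(x,y),b_\psi(x,z)\rangle&Cn\|u\|^2&1/N
\end{array}
\]
For the first five rows, fix the kept variables and apply Cauchy--Schwarz with \eqref{eq:row} and \eqref{eq:unit}. Then take the supremum over $\psi$, square and integrate. For the last two rows, sum the squares over the basis and integrate first in $z$, using \eqref{eq:trace}.

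Lemma \ref{lem:Q} gives $\|u\|^2\le CQ(u)$ and $\|Ku\|^2_{L^2(\mu_0)}\le CQ(u)/N$. Hence the second sum in \eqref{eq:two} is at most $C(1+n/N)Q(u)$.
\end{proof}

\begin{lemma}\label{lem:pre}
There is a constant $\Lambda\ge1$ such that, for $M\ge4$, with probability at least $1-CMN^2\exp(-cM)$,
\begin{equation}\label{eq:good}
\Lambda^{-1}Q(u)\le\widehat Q(u)\le\Lambda Q(u)\qquad\text{for all bounded }u .
\end{equation}
\end{lemma}

\begin{proof}
Put
\[
Q_1(u)=\|u\|^2+\frac NP\sum_{i=1}^P|K\Pi u(y_i)|^2,\qquad Q_2(u)=\|u\|^2+N\|K\Pi u\|^2_{L^2(\mu_0)} .
\]
By Lemma \ref{lem:Q}, $Q_2\asymp Q$. Each of $\widehat Q,Q_1,Q_2$ at $u$ equals its value at $\Pi u$ plus $\|u-\Pi u\|^2$. It therefore suffices to compare them on $W$.

On $W$, the form $Q_1$ is an average of $P$ independent nonnegative forms with mean $Q_2$. By \eqref{eq:row}, each is at most $CNQ_2$. By (T1), $\frac12Q_2\le Q_1\le\frac32Q_2$ outside an event of probability $2N\exp(-cP/N)$.

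Define $G_j:(W,\|\cdot\|)\to\bigoplus_iT_{y_i}\mM$ by $G_ju=P^{-1/2}(b_u(y_i,z_j))_{i\le P}$. Given the $y_i$, these operators are i.i.d., with mean $\bar Gu=P^{-1/2}(Ku(y_i))_i$. Since $\nu(J_\eta)=1/N$,
\[
\|G_j\|^2_{\rm op}\le\frac NPZ_j,\qquad Z_j=\max_\eta\#\{i:\dM(y_i,z_j)\in J_\eta\}.
\]
Given $z_j$, each count is binomial with $P$ trials and success probability at most $C/N$, by \eqref{eq:polar}. Hence $\E\exp Z_j\le N\exp(C_1P/N)$ for a constant $C_1$.

Let $\Delta=\|\sum_j(G_j-\bar G)\|_{\rm op}$. Symmetrization conditional on the $y_i$, then (T2), then Jensen's inequality give
\[
\E\exp\frac{\Delta}{\sqrt{2N}}\le\E\exp\Big\|\sqrt{\frac2N}\sum_j\epsilon_jG_j\Big\|_{\rm op}
\le(dP+N)\,\E\exp\Big(\frac1P\sum_jZ_j\Big)\le(dP+N)N\exp\frac{C_1P}N .
\]
By Markov's inequality, $\sqrt N\Delta/P\le\sqrt2(C_1+1)$ outside an event of probability $(dP+N)N\exp(-P/N)$. When this bound holds, the triangle inequality gives $|\widehat Q(u)^{1/2}-Q_1(u)^{1/2}|\le C\|u\|$ on $W$. Both forms dominate $\|u\|^2$, so they are comparable. Finally, $M/8\le P/N\le M$.
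\end{proof}

\subsection{Rate of Convergence}\label{app:rate}
For integers $U\ge2$, comparison with an integral gives
\begin{equation}\label{eq:sum}
U^{-2s-1}\sum_{i=1}^U(i/U)^{\frac{2-2s(d-1)}d}=U^{-2s_d}\sum_{i=1}^Ui^{-1-2(s-s_d)}\asymp\delta(U)^2 .
\end{equation}
Note also that $U^s\delta(U)$ is nondecreasing.

\begin{lemma}\label{lem:spaces}
For $0\le k\le k_*$ and $\phi\in\mK$:
\begin{enumerate}
\item[(a)] $\dim V_k\le C(N+2^{k-k_*}n_*)\le C2^kN$;
\item[(b)] $\|\psi\|_\infty^2\le CU_k\|\psi\|^2$ for $\psi\in V_k$;
\item[(c)] $\inf_{\psi\in V_k}Q(h-\psi)\le C\big(n_k^{-2s}+\delta(U_k)^2\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) At level $k'$, formula \eqref{eq:knots} adds at most $n_{k'}-1<2^{k'-k_*}n_*$ interior knots. Sum over $k'\le k$.

(b) Every knot has the form $(i/U_k)^{1/d}$ with $i$ an integer. So each cell $I=[r_-,r_+]$ has $\nu(I)\ge1/U_k$. Let $\ell$ be its length. On the right half $I'$ of $I$, the density of $\nu$ is at least $2^{1-d}\nu(I)/\ell$. Equivalence of norms on polynomials gives
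\[
\sup_I\psi^2\le\frac C\ell\int_{I'}\psi^2dr\le\frac C{\nu(I)}\int_I\psi^2d\nu .
\]

(c) Let $\psi$ be the $L^2(\nu)$ projection of $h$ onto $V_k$. Since $W\subset V_k$, we have $\Pi(h-\psi)=0$. Lemma \ref{lem:Q} then gives $Q(h-\psi)\le C\|h-\psi\|^2$. Comparing $\psi$ on a cell with $r$ times a Taylor polynomial of $\phi$ of degree $q$, we get
\[
\int_I(h-\psi)^2d\nu\le Cr_+^2\ell^{2s}\nu(I)\le Cr_+^{d+1}\ell^{2s+1}.
\]
Cells with $\ell\le2/n_k$ contribute at most $Cn_k^{-2s}$ in total.

Suppose $\ell>2/n_k$. The cell lies between the rounded values \eqref{eq:knots} of $\varrho=j/n_k$ and $\varrho+1/n_k$ for some $j$. Thus $r_-^d>\varrho^d-1/U_k$ and $\varrho\ge r_+-1/n_k>r_+-\ell/2$. It follows that
\[
1/U_k>\varrho^d-r_-^d\ge\varrho^{d-1}(\varrho-r_-)\ge2^{-d}r_+^{d-1}\ell .
\]
Such a cell contributes at most $CU_k^{-2s-1}r_+^{2-2s(d-1)}$. The right endpoints are distinct numbers $(i/U_k)^{1/d}$, so \eqref{eq:sum} bounds the total by $C\delta(U_k)^2$.
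\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Choice of constants.} Take $\Lambda$ from Lemma \ref{lem:pre}. By Lemma \ref{lem:spaces}(a,b), the factor multiplying $Q(u)$ in Theorem \ref{thm:var} is at most $C_22^{\max(k,0)}$ for $V=V_k$, where $C_2$ does not depend on $A$ or $\tau$. Choose $A\ge2C_2\Lambda^2$, and choose $\tau$ with $(1-\frac12\Lambda^{-2})^\tau\le2^{-2s-1}$.

If $C_0$ is large, then $M\ge C_0\log N$ implies $k_*\ge0$ and $\tau Ak_0\le M/4$. The iteration then uses at most $\tau A(k_0+2^{k_*+1})\le M/2$ trajectories, so the algorithm is well defined. Also $2^{k_*}\asymp M$. After enlarging $C_0$, the probability that \eqref{eq:good} fails is at most $C(MN)^{-2s}$. Since $\|\err\|\le2S$ always, this event contributes at most $C(MN)^{-2s}$ to the risk. We now condition on a preconditioner satisfying \eqref{eq:good}.

\emph{One step.} Condition also on the current iterate $u\in V_k$, and let $u^+$ be the next one. Let $h_k$ be the $Q$-orthogonal projection of $h$ onto $V_k$. The right side of \eqref{eq:step} is the average over $m\in\mathcal B$ of
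\[
Q_{\bX_0^m}(h-u,\psi)+\frac1{N-1}\sum_i\langle\xi_i^m,F_i^m\psi\rangle .
\]
The second term is centered given $\bX_0^m$ and has variance at most $2\sigma^2Q(\psi)$. So the average equals $Q(h_k-u+\zeta,\psi)$ for a centered random element $\zeta\in V_k$. By Theorem \ref{thm:var} and the choice of $A$,
\[
\E Q(\zeta)\le\tfrac12\Lambda^{-2}Q(h-u)+2\sigma^2\dim V_k/m_k .
\]
Define $D:V_k\to V_k$ by $\widehat Q(Df,\psi)=\Lambda^{-1}Q(f,\psi)$. This operator is self-adjoint for $Q$, and by \eqref{eq:good} its spectrum lies in $[\Lambda^{-2},1]$. We have
\[
h-u^+=(h-h_k)+(I-D)(h_k-u)-D\zeta .
\]
The first term is $Q$-orthogonal to the other two, the last is centered, and $Q(h_k-u)\le Q(h-u)$. Therefore
\[
\E Q(h-u^+)\le\big(1-\tfrac12\Lambda^{-2}\big)Q(h-u)+a_k,\qquad a_k=Q(h-h_k)+2\sigma^2\dim V_k/m_k .
\]

\emph{Summation over levels.} Put $a=n_*^{-2s}+\delta(MN^2)^2+\sigma^2(N+n_*)/M$. Lemma \ref{lem:spaces}, the monotonicity of $U^s\delta(U)$ and $2^{k_*}\asymp M$ give $a_k\le C2^{2s(k_*-k)}a$ for $k\ge0$. The same holds for $k<0$, since then $a_k=a_0$.

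Let $E_k$ be the expectation of $Q(h-u)$ after level $k$. Then $E_k\le2^{-2s-1}E_{k-1}+\tau a_k$, and the initial value is $Q(h)\le CN$. Hence
\[
E_{k_*}\le CN2^{-(2s+1)(k_0+k_*)}+Ca\sum_{i\ge0}2^{-i}\le C(MN)^{-2s}+Ca .
\]
By the definition of $n_*$,
\[
a\le C\big[\varepsilon_{M,N}^2+(\sigma^2/M)^{\frac{2s}{2s+1}}+\sigma^2N/M\big].
\]
The final projection does not increase the $L^2(\nu)$ distance to $h$, and $\|\cdot\|^2\le CQ$. This proves the bounds in $L^2(\nu)$. Proposition \ref{prop:coer} transfers them to $L^2(\rhoL)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:half}]
Work in $H^1([0,1])$, where $\|\varphi\|_\infty^2\le2\|\varphi\|^2_{H^1}$. The set
\[
\mathcal D=\Big\{\varphi\in H^1:\ \inf_{\psi\in\mL_n}\|\varphi-\psi\|_\infty\le c_1n^{-s}\text{ for all }n\Big\}
\]
is closed and convex, and it contains $\phi$. With projections and gradients taken in $H^1$, set
\[
\varphi_1=\operatorname{Proj}_{\mathcal D}0,\qquad\varphi_{m+1}=\operatorname{Proj}_{\mathcal D}\big(\varphi_m-\tfrac14\nabla\mE^m(\varphi_m)\big),\qquad\widehat\phi=\frac1M\sum_{m=1}^M\varphi_m .
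\]
We can write $\mE^m(\varphi)=\langle G_m(\varphi-\phi),\varphi-\phi\rangle_{H^1}$ with $0\preceq G_m\preceq2I$, because $\mE^m(\varphi)\le\|\varphi-\phi\|_\infty^2$. For $e_m=\varphi_m-\phi$ this gives
\[
\|e_{m+1}\|_{H^1}^2\le\|e_m-\tfrac12G_me_m\|_{H^1}^2\le\|e_m\|_{H^1}^2-\tfrac12\mE^m(\varphi_m).
\]
Since $\|e_1\|_{H^1}\le\|\phi\|_{H^1}\le S$, we obtain $\sum_m\mE^m(\varphi_m)\le2S^2$. The iterate $\varphi_m$ is independent of trajectory $m$, and $\mE_\infty$ is convex. Hence $\E\,\mE_\infty(\widehat\phi)\le2S^2/M$.

Both $\widehat\phi$ and $\phi$ lie in $\mathcal D$, so their difference is a uniform limit of elements of $\bigcup_n\mL_n$. Inequality \eqref{eq:coer} passes to this limit, and its right side becomes $\mE_\infty(\widehat\phi)$.
\end{proof}

\subsection{Lower Bounds}
\begin{proof}[Proof of Theorem \ref{thm:lower}]
Fix a nonzero smooth function $\chi$ supported in $(\frac13,\frac23)$, with $0\le\chi\le1$. Given adjacent intervals $I_i=[r_{i-1},r_i]\subset[0,1]$ of lengths $\ell_i$, put
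\[
\chi_i(r)=\alpha\ell_i^s\chi\Big(\frac{r-r_{i-1}}{\ell_i}\Big),\qquad\phi_a=\sum_ia_i\chi_i,\qquad|a_i|\le1 .
\]
The supports are disjoint. For a small constant $\alpha\le1$, every $\phi_a$ therefore lies in $\mK$ and satisfies $T\|\phi_a\|_\infty\le\epsilon_0$. By Lemma \ref{lem:flow}(b), $\rhoL\ge c\nu$ for all these kernels and all $L$. So it suffices to bound the error in $L^2(\nu)$ from below.

The functions $\chi_i(\cdot)\cdot$ are orthogonal in $L^2(\nu)$, with squared norms at least $\omega_i=c\,\ell_i^{2s+1}r_i^{d+1}$. Let $\widehat a_i$ be the coefficients of the projection of $\widehat\phi(\cdot)\cdot$ onto their span, truncated to $[-1,1]$. Then $Z=\sum_i\omega_i(\widehat a_i-a_i)^2$ is at most the squared error, and $Z\le4\sum_i\omega_i$. Thus, for any prior on $a$,
\begin{equation}\label{eq:bayes}
\mathcal R\ge c\,\E\sqrt Z\ge \frac c2\Big(\sum_i\omega_i\Big)^{-1/2}\E Z .
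\end{equation}

(a) Let $U=A'MN^2$ for a large integer constant $A'$, let $r_i=(i/U)^{1/d}$, and let $a$ be uniform on $\{-1,1\}^U$. Then $\nu(I_i)=1/U$ and $\ell_i\ge1/(dUr_i^{d-1})$. By \eqref{eq:sum}, $\sum_i\omega_i\ge c\,\delta(U)^2$.

Fix $a$ and $i$, and let $h=\phi_a(\cdot)\cdot$. Since $s\ge1$, we have $|h|\le\ell_j$ on $I_j$. Hence $\int|h|\,d\nu\le1/U\le d\ell_i$. On the event $r_{12}(t)\in I_i$,
\[
|\dot x_1(t)|\le\ell_i+\frac1N\sum_{j\ge3}|h(r_{1j}(t))| ,
\]
and similarly for $\dot x_2$. We have $|\dot r_{12}|\le|\dot x_1|+|\dot x_2|$ almost everywhere. Lemma \ref{lem:flow}(a) and \eqref{eq:polar} therefore give
\[
\E\int_0^T|\dot r_{12}(t)|\,\mathbf 1_{I_i}(r_{12}(t))\,dt\le C\nu(I_i)\Big(\ell_i+\int|h|\,d\nu\Big)\le\frac{C\ell_i}U .
\]
If $r_{12}$ meets the support of $\chi_i$ during $[0,T]$, then either $r_{12}(0)\in I_i$ or the integral above is at least $\ell_i/3$. So this happens with probability at most $C/U$.

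Take a union bound over pairs and trajectories. If $A'$ is large, then with probability at least $1/2$ no distance ever meets the support of $\chi_i$. For such initial conditions, uniqueness of solutions shows that changing the sign of $a_i$ changes none of the trajectories. Since $(\widehat a_i-1)^2+(\widehat a_i+1)^2\ge2$, we get $\E(\widehat a_i-a_i)^2\ge1/2$. Now \eqref{eq:bayes} gives $\mathcal R\ge c\,\delta(U)\ge c'\delta(MN^2)$.

(b) In view of (a), it suffices to prove $\mathcal R\ge c(MN)^{-s}$. Divide $[\frac12,1]$ into $n=2dMN$ equal intervals, so that $\omega_i\asymp n^{-2s-1}$. Give $a$ the density $\varpi(a)=\prod_i\cos^2(\pi a_i/2)$ on $[-1,1]^n$. Extended by zero, it is $C^1$ on $\R^n$, and $\E|\nabla\log\varpi|^2=\pi^2n$.

Condition on the initial positions. The velocities are a linear function of $a$ of rank at most $n/2$. Let $\mathsf P$ be the orthogonal projection onto its null space. The estimate $\widehat a$ is constant on each translate of that space. Integrating by parts on each translate gives
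\[
\frac n2\le\operatorname{tr}\mathsf P=\E\langle\widehat a-a,\mathsf P\nabla\log\varpi(a)\rangle\le\pi\sqrt n\,\big(\E|\widehat a-a|^2\big)^{1/2}.
\]
Hence $\E Z\ge cn^{-2s}$, and \eqref{eq:bayes} gives $\mathcal R\ge cn^{-s}$.
\end{proof}

\subsection{Trajectory Estimation Error}
\begin{proof}[Proof of Corollary \ref{cor:traj}]
We use the Gr\"onwall argument of \cite[Theorem 4.3]{MMQZ}. Condition on $\widehat\phi$. Both kernels lie in $\mK$, so both systems stay in $\Omega$. Let $e(t)^2=\frac1{N'}\sum_i|x_i(t)-\widehat x_i(t)|^2$. Applying \eqref{eq:lip} to $\widehat\phi$ gives
\[
e(t)\le\int_0^t\big(2\beta e(t')+C\|\bff_{\widehat\phi-\phi}(\bX_{t'})\|_g\big)\,dt' .
\]
By the inequalities of Gr\"onwall and Jensen, and Proposition \ref{prop:coer} for $N'$ agents,
\[
\E\big[d_{\rm trj}(\bX,\widehat\bX)^2\,\big|\,\widehat\phi\,\big]\le C\int_0^T\|\err\|^2_{L^2(\rho_t)}\,dt\le C\|\err\|^2 .
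\]
The $L^2(\nu)$ bound of Theorem \ref{thm:main} completes the proof.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{BPZ} D. Belomestny, M. Podolskij and S.-Y. Zhou, \emph{On nonparametric estimation of the interaction function in particle system models}, arXiv:2402.14419.
\bibitem{CLW} N. Cesa-Bianchi, P. M. Long and M. K. Warmuth, \emph{Worst-case quadratic loss bounds for prediction using linear functions and gradient descent}, IEEE Trans. Neural Networks 7 (1996).
\bibitem{H} W. Hoeffding, \emph{A class of statistics with asymptotically normal distribution}, Ann. Math. Statist. 19 (1948).
\bibitem{KK} M. Kohler and A. Krzy\.zak, \emph{Optimal global rates of convergence for interpolation problems with random design}, Statist. Probab. Lett. 83 (2013).
\bibitem{K} D. Krieg, \emph{Optimal Monte Carlo methods for $L^2$-approximation}, Constr. Approx. 49 (2019); arXiv:1705.04567.
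\bibitem{LL} Z. Li and F. Lu, \emph{On the coercivity condition in the learning of interacting particle systems}, arXiv:2011.10480.
\bibitem{LLMTZ} Z. Li, F. Lu, M. Maggioni, S. Tang and C. Zhang, \emph{On the identifiability of interaction functions in systems of interacting particles}, arXiv:1912.11965.
\bibitem{LMT} F. Lu, M. Maggioni and S. Tang, \emph{Learning interaction kernels in heterogeneous systems of agents from multiple trajectories}, J. Mach. Learn. Res. 22 (2021); arXiv:1910.04832.
\bibitem{LZTM} F. Lu, M. Zhong, S. Tang and M. Maggioni, \emph{Nonparametric inference of interaction laws in systems of agents from trajectory data}, Proc. Natl. Acad. Sci. USA 116 (2019).
\bibitem{MMQZ} M. Maggioni, J. Miller, H. Qiu and M. Zhong, \emph{Learning interaction kernels for agent systems on Riemannian manifolds}, arXiv:2102.00327.
\bibitem{TTZ} S. Tang, M. Tuerkoen and H. Zhou, \emph{On the identifiability of nonlocal interaction kernels in first-order systems of interacting particles on Riemannian manifolds}, arXiv:2305.12340.
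\bibitem{Tr} J. A. Tropp, \emph{User-friendly tail bounds for sums of random matrices}, Found. Comput. Math. 12 (2012).
\bibitem{Ts} A. B. Tsybakov, \emph{Introduction to Nonparametric Estimation}, Springer, 2009.
\bibitem{WSL} X. Wang, I. Seroussi and F. Lu, \emph{Optimal minimax rate of learning nonlocal interaction kernels}, arXiv:2311.16852.
\bibitem{WW} G. W. Wasilkowski and H. Wo\'zniakowski, \emph{The power of standard information for multivariate approximation in the randomized setting}, Math. Comp. 76 (2007).
\bibitem{ZWL} S. Zhang, X. Wang and F. Lu, \emph{Minimax rates for learning kernels in operators}, arXiv:2502.20368.
\end{thebibliography}
\end{document}
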